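# INFORMATION ARCHITECTURE AND REGRET AT EVERY EXTERNALITY STRENGTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study a sender who repeatedly signals to a strategic population of unknown composition and sees only noisy aggregate loads. Earlier work gives a necessary condition for sublinear regret, local identification near zero externality, and a public–private separation in one two-class game. We classify learnability in congestion games with strongly concave receivers, for any number of classes and types and any externality strength. The divergence between any two populations is comparable to a quadratic form computed at either one, so local identification is global. Minimax regret is linear exactly when an invisible direction crosses a decision boundary, and two populations always witness this. When information ranks are constant, minimax regret is $\Theta(T)$, $\Theta(T^{2/3})$, or $O(\sqrt T)$, with an exact criterion for each case. When ranks vary, every exponent between $2/3$ and $1$ occurs. In logit games, almost every sufficiently rich library has constant rank, and the worst regime over sender objectives depends only on which classes share a message and which share a reward. Almost every rich, fully private library admits bounded regret at each population.

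## 1 INTRODUCTION

A navigation service can send one traffic advisory to all drivers, a separate advisory to each subscription plan, or advisories to groups of plans. Its sensors count vehicles without recording their plans. Drivers differ in their route preferences and react to the congestion they expect. If the service values plans differently, it may need to learn which preferences belong to which plan. We ask which groupings make this possible and how much regret each one requires.

Anonymous (2026) formulates this question as repeated Bayesian persuasion (Kamenica & Gentzkow, 2011). Theorem 1 of that paper shows that indistinguishable populations with no common optimal experiment force linear regret. Its Theorem 2 shows that public signals pool the classes, while suitable targeted signals identify them locally near zero externality. In a canonical game with two classes and two types, public signaling then has linear regret and private signaling has at most logarithmic regret. The paper gives no general converse to the linear bound, and its nonlinear benchmark is studied numerically.

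The difficulty is that equilibrium depends nonlinearly on the population. However, a receiver's response depends on the population only through the load, and the load is what the sender measures. Holding responses fixed therefore gives a linear model whose error is controlled by observable quantities. We show that this control holds between arbitrarily distant populations. This gives three contributions.

1. **Global identification and an exact criterion for linear regret.** Observational classes are polytopes at every externality strength (Theorem 1). A common optimum on each class is sufficient as well as necessary for sublinear minimax regret. It reduces to a first-order test, and failure has a witness of two populations (Theorem 2).
2. **Classification of regret.** Under constant rank, we give exact criteria for the regimes $T$, $T^{2/3}$, and $\sqrt T$, with no logarithmic losses (Theorem 3). The rank condition cannot be removed (Proposition 1).
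3. **Regimes determined by audiences.** In logit games, we compute the observational classes of almost every rich signal, simultaneously for all congestion levels (Theorem 4). A linear-algebraic test on audiences gives the worst regret regime (Theorem 5). The public–private separation extends to these games and widens to linear versus bounded regret (Corollary 2).

## 2 RELATED WORK

Finite partial monitoring has four minimax regimes, distinguished by local and global observability (Bartók et al., 2014). Kirschner et al. (2023) treat rewards and observations that are linear in an unknown parameter. Our criteria and our chain of neighboring decisions adapt these ideas. Their theorems do not apply directly, because equilibrium loads and values are nonlinear.

Lattimore (2022) characterizes regret exponents in partial monitoring with infinitely many outcomes and realizes every exponent in $[1/2,1]$ up to subpolynomial factors. Our intermediate exponents arise in a two-parameter congestion game. Foster et al. (2023) give general bounds for decisions with hidden rewards. Instance-optimal logarithmic constants are studied by Graves & Lai (1997), Komiyama et al. (2015), and Dong & Ma (2022). These works take the observation model as given, whereas we derive its geometry from equilibrium.

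Holding behavior fixed at observed aggregates is familiar from two-step structural estimation (Hotz & Miller, 1993). Verbree & Cherukuri (2021) recover population fractions from linear equations in Wardrop flows under public signals. Our two-sided estimate uses a monotonicity argument of the kind found in the sensitivity analysis of variational inequalities (Dafermos, 1988). The dimension count for generic signals follows the approach of Sontag (2002). Recent work on learning to persuade includes Li & Lin (2026) and Vurankaya & Topcu (2026).

## 3 INFORMATION DESIGN IN CONGESTION GAMES

We use the protocol of Anonymous (2026). Classes $g\in[G]$ have masses $w_g>0$ summing to one and unknown compositions $p_g\in\Delta^{K-1}$, with $K\ge2$. The population space $\mathcal P=\prod_g\Delta^{K-1}$ has relative interior $\mathcal P^\circ$ and tangent space $\mathcal T=\{v:\sum_kv_{gk}=0\ \forall g\}$.

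In each round the sender chooses an experiment $\gamma$ from a finite library $\Gamma$. A fresh state $\omega\sim\nu$ and message profile $M=(M_g)$ are drawn from a known, finitely supported law determined by $\gamma$. Receivers know $p$, see their own class's message, and play a Bayesian equilibrium with load $L\in\mathbb R^J$. The sender observes $(\omega,M,Z)$, where $Z$ is $L$ plus independent $\mathcal N(0,\tau^2I)$ noise and $\tau>0$.

A type-$k$ receiver chooses $a$ from a compact convex set $\mathcal A\subset\mathbb R^J$ and obtains
$$u_k(a,L,\omega)=\langle a,\theta_k(\omega)-\nabla\Phi(L)\rangle-\psi_k(a).$$
Here $\psi_k$ is continuous and $\lambda$-strongly convex. The congestion potential $\Phi:\mathbb R^J\to\mathbb R$ is convex with $\beta$-Lipschitz gradient. The *externality strength* $\chi=\beta/\lambda$ is unrestricted. With $\varphi_k(z)=\arg\max_{a\in\mathcal A}\{\langle a,z\rangle-\psi_k(a)\}$, equilibrium means
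$$a_{gk}=\varphi_k\big(\mathbb E_\gamma[\theta_k(\omega)-\nabla\Phi(L)\mid M_g]\big),\qquad L=\sum_{g,k}w_gp_{gk}a_{gk}.\tag{1}$$
Appendix A.1 shows that (1) has a unique solution $(a^{\gamma,p}_{gk},L^\gamma_p)$. The sender's unobserved value is
$$V_p(\gamma)=\mathbb E_\gamma\Big[\sum_{g,k}w_gp_{gk}\langle r_g(\omega),a_{gk}^{\gamma,p}\rangle+U(L_p^\gamma,\omega)\Big]-c_\gamma,$$
with class rewards $r_g$, a locally Lipschitz aggregate term $U$, and costs $c_\gamma$.

Both games of Anonymous (2026) have this form. The canonical game has quadratic $\psi_k$ and $\chi=8$, and its actions may be restricted to $[0,22]$. In the nonlinear benchmark, $a$ is a vector of choice probabilities and $\psi_k$ is a multiple of negative entropy.

Write $\Gamma^\star(p)$ for the optimal set, $\Delta_p(\gamma)=\max_\eta V_p(\eta)-V_p(\gamma)$ for the gap, and $\underline\Delta_p$ for the smallest positive gap ($\infty$ if there is none). Regret and minimax regret are
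$$R_p^\pi(T)=\mathbb E_p^\pi\sum_{t\le T}\Delta_p(\gamma_t),\qquad \mathfrak R(T)=\inf_\pi\sup_{p\in\mathcal P}R_p^\pi(T).$$
Policies may know the horizon $T\ge2$. Constants $c,C$ depend on the game, library, and objective, but not on $p$ or $T$.

## 4 GLOBAL IDENTIFICATION AND DECISION RESOLUTION

Let $\|f\|_\gamma^2=\mathbb E_\gamma|f|^2$ and $d_\gamma(p,q)=\|L_p^\gamma-L_q^\gamma\|_\gamma$. The one-round Kullback–Leibler (KL) divergence is $d_\gamma(p,q)^2/(2\tau^2)$. Changing the population while holding every response fixed defines two linear maps on $\mathcal T$:
$$A_\gamma(p)v=\sum_{g,k}w_gv_{gk}a_{gk}^{\gamma,p},\qquad b_\gamma(p)v=\sum_{g,k}w_gv_{gk}\,\mathbb E_\gamma\langle r_g(\omega),a_{gk}^{\gamma,p}\rangle.$$
Both require only the equilibrium at $p$. For $S\subseteq\Gamma$, put $\mathcal N_S(p)=\bigcap_{\gamma\in S}\ker A_\gamma(p)$.

**Theorem 1 (Global comparison with fixed responses).** *For every experiment $\gamma$ and all $p,q\in\mathcal P$,*
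$$\frac{\|A_\gamma(p)(q-p)\|_\gamma}{1+\chi}\le d_\gamma(p,q)\le\Big(1+\frac{\sqrt\chi}{2}\Big)\|A_\gamma(p)(q-p)\|_\gamma,\tag{2}$$
$$|V_q(\gamma)-V_p(\gamma)-b_\gamma(p)(q-p)|\le C\,d_\gamma(p,q).\tag{3}$$

Unlike a Taylor expansion, neither estimate has a remainder of order $\|q-p\|^2$. In particular, the value error vanishes along directions that leave feedback unchanged.

**Corollary 1 (Polyhedral observational classes).** *The populations with the same feedback as $p$ under every experiment in $S$ form the polytope $\mathcal P\cap(p+\mathcal N_S(p))$. The values of those experiments are affine on it. If loads are differentiable at $p\in\mathcal P^\circ$, then $\mathcal N_S(p)$ is the null space of the Fisher matrix of $S$. Hence full Fisher rank at $p$ distinguishes $p$ from every other population.*

Anonymous (2026, Section 7.3) finds numerically that sixty benchmark optima have full Fisher rank, and notes that a zero logarithmic coefficient would additionally require global separation. Corollary 1 supplies this step: whenever the rank is full, that paper's coefficient $C_{\mathrm{LB}}(p)$ is zero by its Proposition 1.

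Following that paper, call a library *decision resolving* if every observational class of $\Gamma$ has a common optimal experiment. We test this property at ties. A *crossing* is a pair $(p,v)$ such that
$$p\pm v\in\mathcal P,\qquad b_\gamma(p)v\ne b_\eta(p)v\quad\text{for some }\gamma,\eta\in\Gamma^\star(p).$$
The crossing is *invisible to $S$* if $v\in\mathcal N_S(p)$.

**Theorem 2 (Exact criterion for linear regret).** *For every finite library, the following are equivalent.*

1. *No crossing is invisible to $\Gamma$.*
2. *The library is decision resolving.*
3. *$\mathfrak R(T)=o(T)$.*
4. *Any two observationally equivalent populations share an optimal experiment.*

*If these fail, some fixed pair satisfies $R^\pi_{q_+}(T)+R^\pi_{q_-}(T)\ge cT$ for every policy and horizon.*

Appendix A proves these results. For abstract feedback models, a witness of linear regret may need $|\Gamma|$ populations, and a first-order condition at ties is only necessary. In congestion games, two populations suffice and the condition is exact.

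## 5 LEARNING COMPLEXITY: THREE REGRET REGIMES

Once every crossing is visible, regret depends on which experiments see it. If the tied experiments do, the sender can learn while playing nearly optimally. Otherwise it must buy information from an experiment whose gap stays positive.

A library has *constant rank* if $\dim\mathcal N_S(p)$ is constant on $\mathcal P$ for every $S\subseteq\Gamma$. This holds for all libraries at zero externality, where responses do not depend on $p$. It also holds when $\psi_k(a)=|a|^2/2$ and actions are interior, since then $A_\gamma(p)v=\sum_{g,k}w_gv_{gk}\mathbb E_\gamma[\theta_k\mid M_g]$. Section 6 establishes it for almost every rich logit library.

**Theorem 3 (Classification of regret).** *A constant-rank library falls into exactly one of the following cases.*

*(a) Some crossing is invisible to $\Gamma$. Then $\mathfrak R(T)=\Theta(T)$.*

*(b) No crossing is invisible to $\Gamma$, but some crossing $(p,v)$ is invisible to $\Gamma^\star(p)$. Then $\mathfrak R(T)=\Theta(T^{2/3})$. A policy attaining this order also has $R_q^\pi(T)\le C\log T/\underline\Delta_q^2$ at every $q$ with a unique optimum.*

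*(c) No crossing $(p,v)$ is invisible to $\Gamma^\star(p)$. Then one policy satisfies, at every $q$,*
$$R_q^\pi(T)\le C\min\{\sqrt T,\ \log T/\underline\Delta_q\}.$$
*Moreover, $\mathfrak R(T)=\Theta(\sqrt T)$ if the values are differentiable at some $p\in\mathcal P^\circ$ where two optimal experiments have different gradients.*

*If the values are $C^\infty$ on $\mathcal P^\circ$, then for almost every cost vector, $\mathfrak R(T)$ is $0$, $\Theta(\sqrt T)$, $\Theta(T^{2/3})$, or $\Theta(T)$.*

Appendix B gives the proof. The policy eliminates experiments in phases, using (2) to keep its confidence sets convex.

The canonical game exhibits all three regimes. Its experiments are no disclosure $N$, public disclosure $F$, and targeted disclosures $P_1,P_2$. In the coordinates $(x,y)$ of the two high-type fractions, $A_\gamma v$ equals $0$, $\omega(v_x+v_y)/2$, $\omega v_x/2$, and $\omega v_y/2$, respectively. The direction $(1,-1)$ crosses the tie between $N$ and $F$, so the public library is in case (a). With the costs of Anonymous (2026), the full library has ties only between $P_1$ and $P_2$, and its minimax regret is $\Theta(\sqrt T)$. Raising both targeting costs by one makes them dominated and changes the rate to $\Theta(T^{2/3})$.

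Externalities can make the rank vary, and then the list of rates is no longer finite.

**Proposition 1 (Intermediate exponents).** *For every $\rho\in(2/3,1)$, some game with two classes, two types, and three experiments has $\mathfrak R(T)=\Theta(T^\rho)$.*

Appendix D gives the construction. Thus the $o(T)$ in Theorem 2 cannot be replaced by any fixed power below one.

## 6 LOGIT GAMES: AUDIENCES AND REGRET

We now evaluate the criteria from the architecture alone. There are $J\ge2$ services, and $\theta_k(\omega)=\theta(\omega)-D_k$. Facing common expected payoffs $z$, type $k$ chooses services with probabilities
$$\sigma_k(z)=\operatorname{softmax}\big((z-D_k)/\lambda\big).$$
Payoffs matter only in $\mathcal E=\mathbb R^J/\mathbb R\mathbf 1$. We assume that the $D_k$ are distinct in $\mathcal E$, that the vectors $\theta(\omega)$ affinely span $\mathcal E$, and that $\nu$ has full support. Congestion is $\Phi=\kappa\Phi_0$, where $\Phi_0$ is a convex quadratic and $\kappa\ge0$. The receiver game in the nonlinear benchmark of Anonymous (2026) satisfies these assumptions.

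Each experiment has a partition $\Pi_\gamma$ of the classes into *audiences*. Classes in one audience receive the same message from $[\ell]$. Public signaling has one audience, and fully private signaling has $G$. A *signal* is a joint law of $(\omega,(M_B)_{B\in\Pi_\gamma})$ with state marginal $\nu$. "Almost every" refers to Lebesgue measure on these laws. Throughout this section we assume the richness condition
$$\ell>K+G(K+J-2).$$

**Theorem 4 (Observational classes of generic signals).** *For almost every signal with audiences $\Pi_\gamma$, simultaneously for all $\kappa\ge0$ and $p\in\mathcal P$,*
$$\ker A_\gamma(p)=\Big\{v\in\mathcal T:\sum_{g\in B}w_gv_g=0\ \ \forall B\in\Pi_\gamma\Big\}.$$
*Hence the signal identifies exactly the pooled composition of each audience, and almost every library has constant rank.*

In particular, a single fully private experiment identifies the whole population, however strong congestion is.

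To describe objectives, partition the classes into *tiers* and require $r_g$ to be the same within each tier. For $S\subseteq\Gamma$, let $W_S\subseteq\mathbb R^G$ be the span of the indicators $\mathbf 1_B$ of all audiences used by $S$. We say that $S$ *separates tiers* if
$$\mathbf 1_{B\cap H}\in W_S\quad\text{for every audience }B\text{ used by }S\text{ and every tier }H.$$

**Theorem 5 (Regret regimes of audience architectures).** *Fix any $\kappa\ge0$, the tiers, and the audience partitions, with $|\Gamma|\ge2$. For almost every choice of signals, the following hold.*

*(a) If $\Gamma$ does not separate tiers, then for almost every choice of tier rewards and every $U$, a nonempty open set of costs gives $\mathfrak R(T)=\Theta(T)$.*

*(b) If $\Gamma$ separates tiers, then $\mathfrak R(T)=O(T^{2/3})$ for every objective. If in addition some pair of experiments does not, then for almost every choice of tier rewards and every $U$, a nonempty open set of costs gives $\mathfrak R(T)=\Theta(T^{2/3})$.*

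*(c) If every pair of distinct experiments separates tiers, then Theorem 3(c) applies to every objective. In particular, $\mathfrak R(T)=O(\sqrt T)$.*

The test involves neither receiver payoffs nor congestion. For a pair of experiments it has a graphical form. Take their audiences as the two sides of a bipartite multigraph, with one edge for each class. Then $W_S^\perp$ is the space of circulations. It is spanned by simple cycles, and no proper part of a simple cycle carries a nonzero circulation. Tier separation says that $W_S$, equivalently $W_S^\perp$, is invariant under restriction to each tier. The pair therefore separates tiers exactly when every simple cycle, including two parallel edges, stays within one tier.

**Corollary 2 (Linear versus bounded regret).** *Fix any $\kappa\ge0$, with at least two tiers and two experiments. Almost every public library satisfies Theorem 5(a). For almost every fully private library and every objective, a greedy policy satisfies $R_p^\pi(T)\le C/\underline\Delta_p$ for all $p$ and $T$.*

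Each library is compared with its own best experiment. Appendix C proves the results of this section.

## 7 DISCUSSION

Strategic interaction changes the information about a population difference by at most the factors in (2), relative to a model with fixed responses. Its qualitative effect comes from moving those responses, which can make the rank drop. Rich generic signals prevent this in logit games.

The converses use convex congestion and strongly concave utilities, whereas the linear lower bound of Anonymous (2026) holds for arbitrary feedback. Our bounds determine orders in $T$, so that paper's exact logarithmic constant remains sharper in its canonical game. Our constants deteriorate as a library approaches a rank drop. We do not claim that the policies are computationally efficient or that the number of messages in Section 6 is minimal.

## REFERENCES

Anonymous. Information architecture and decision learnability in strategic populations. Under review at ICLR 2027, 2026.

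Peter Auer and Ronald Ortner. UCB revisited: Improved regret bounds for the stochastic multi-armed bandit problem. *Periodica Mathematica Hungarica*, 61:55–65, 2010.

Jean-Bernard Baillon and Georges Haddad. Quelques propriétés des opérateurs angle-bornés et $n$-cycliquement monotones. *Israel Journal of Mathematics*, 26:137–150, 1977.

Gábor Bartók, Dean P. Foster, Dávid Pál, Alexander Rakhlin, and Csaba Szepesvári. Partial monitoring—classification, regret bounds, and algorithms. *Mathematics of Operations Research*, 39(4):967–997, 2014.

Jacek Bochnak, Michel Coste, and Marie-Françoise Roy. *Real Algebraic Geometry*. Springer, 1998.

Stella Dafermos. Sensitivity analysis in variational inequalities. *Mathematics of Operations Research*, 13(3):421–434, 1988.

Kefan Dong and Tengyu Ma. Asymptotic instance-optimal algorithms for interactive decision making. arXiv:2206.02326, 2022.

Dylan J. Foster, Dean P. Foster, Noah Golowich, and Alexander Rakhlin. On the complexity of multi-agent decision making: From learning in games to partial monitoring. arXiv:2305.00684, 2023.

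Todd L. Graves and Tze Leung Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM Journal on Control and Optimization*, 35(3):715–743, 1997.

V. Joseph Hotz and Robert A. Miller. Conditional choice probabilities and the estimation of dynamic models. *Review of Economic Studies*, 60(3):497–529, 1993.

Emir Kamenica and Matthew Gentzkow. Bayesian persuasion. *American Economic Review*, 101(6):2590–2615, 2011.

Johannes Kirschner, Tor Lattimore, and Andreas Krause. Linear partial monitoring for sequential decision making: Algorithms, regret bounds and applications. *Journal of Machine Learning Research*, 24(346):1–45, 2023.

Junpei Komiyama, Junya Honda, and Hiroshi Nakagawa. Regret lower bound and optimal algorithm in finite stochastic partial monitoring. In *Advances in Neural Information Processing Systems*, volume 28, 2015.

Tor Lattimore. Minimax regret for partial monitoring: Infinite outcomes and Rustichini's regret. arXiv:2202.10997, 2022.

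Ce Li and Tao Lin. Learning to design information. arXiv:2611.05701, 2026.

Eduardo D. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *Journal of Nonlinear Science*, 12:553–583, 2002.

Jasper Verbree and Ashish Cherukuri. Inferring the prior in routing games using public signalling. arXiv:2109.05895, 2021.

I. Arda Vurankaya and Ufuk Topcu. Learning to persuade privately informed receivers. arXiv:2607.28342, 2026.

## A PROOFS OF THEOREMS 1 AND 2

### A.1 Proof of Theorem 1

Adding the optimality conditions at $z$ and $z'$ gives
$$\lambda|\varphi_k(z)-\varphi_k(z')|^2\le\langle\varphi_k(z)-\varphi_k(z'),z-z'\rangle.\tag{A.1}$$
In particular $\varphi_k$ is continuous. Equation (1) thus defines a continuous self-map of the compact convex set of $\mathcal A$-valued loads, and Brouwer's theorem gives a solution.

Fix $\gamma$ and suppress it. Take any solutions at $p$ and $q$, and set
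$$\delta=L_q-L_p,\qquad e=\nabla\Phi(L_q)-\nabla\Phi(L_p),\qquad \delta_{gk}=a_{gk}^q-a_{gk}^p.$$
Then $\delta=f+s$, where $f=A(p)(q-p)$ and $s=\sum_{g,k}w_gq_{gk}\delta_{gk}$.

The two arguments of $\varphi_k$ differ by $-\mathbb E[e\mid M_g]$, and $\delta_{gk}$ is a function of $M_g$. Taking expectations in (A.1) gives $\lambda\|\delta_{gk}\|^2\le-\mathbb E\langle\delta_{gk},e\rangle$. Hence
$$\|\delta_{gk}\|\le\|e\|/\lambda\le\chi\|\delta\|.\tag{A.2}$$
The weights $w_gq_{gk}$ sum to one, so $\|s\|\le\chi\|\delta\|$ and $\|f\|\le(1+\chi)\|\delta\|$. This is the lower bound in (2).

If $\beta=0$, then $s=0$ and the upper bound is immediate. Otherwise, the Baillon–Haddad (1977) inequality for a convex function with $\beta$-Lipschitz gradient states that $\langle\delta,e\rangle\ge|e|^2/\beta$ pointwise. Together with Jensen's inequality, it gives
$$\lambda\|s\|^2\le-\mathbb E\langle s,e\rangle=\mathbb E\langle f,e\rangle-\mathbb E\langle\delta,e\rangle\le\|f\|\|e\|-\frac{\|e\|^2}{\beta}\le\frac\beta4\|f\|^2.$$
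Thus $\|\delta\|\le(1+\sqrt\chi/2)\|f\|$. Taking $q=p$ proves uniqueness.

Finally,
$$V_q-V_p-b(p)(q-p)=\sum_{g,k}w_gq_{gk}\mathbb E\langle r_g,\delta_{gk}\rangle+\mathbb E[U(L_q,\omega)-U(L_p,\omega)].$$
By (A.2) and the Lipschitz property of $U$ on $\mathcal A$, the right side has absolute value at most $C\|\delta\|$. This proves (3). □

Actions are bounded, so these estimates also show that loads, actions, values, $A_\gamma(p)$, and $b_\gamma(p)$ are Lipschitz in $p$.

**Proof of Corollary 1.** The first two claims follow from (2) and (3). The Fisher quadratic form of $S$ is $\tau^{-2}\sum_{\gamma\in S}\|\partial_vL_p^\gamma\|_\gamma^2$. Put $q=p+tv$ in (2), divide by $t$, and let $t\downarrow0$. The form vanishes exactly on $\mathcal N_S(p)$. □

### A.2 Estimation and testing

**Lemma 1 (Load estimation).** *Given $n$ fresh plays of each $\gamma\in S$, some estimator $\widehat p$ with finitely many values in $\mathcal P$ satisfies*
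$$\mathbb P_q\Big(\max_{\gamma\in S}d_\gamma(\widehat p,q)>\varepsilon\Big)\le Ce^{-n\varepsilon^2/C}\qquad\text{for all }q\in\mathcal P,\ \varepsilon>0.$$

*Proof.* For each state–message profile $o$ of positive probability, average the variables $Z\mathbf 1\{(\omega,M)=o\}/\mathbb P_\gamma(o)$. They have mean $L_q^\gamma(o)$ and are sub-Gaussian uniformly in $q$. There are finitely many coordinates, so the resulting estimates $\widehat L^\gamma$ satisfy the stated tail bound for $\xi=\max_{\gamma\in S}\|\widehat L^\gamma-L_q^\gamma\|_\gamma$.

Let $\widehat p$ minimize $\max_{\gamma\in S}\|\widehat L^\gamma-L_p^\gamma\|_\gamma$ over a finite $n^{-1/2}$-net for $\max_\gamma d_\gamma$. Its error is at most $2\xi+n^{-1/2}$. Enlarging $C$ absorbs the last term. □

**Lemma 2 (Two-point bound).** *Suppose $\Delta_{q_+}(\gamma)+\Delta_{q_-}(\gamma)\ge s$ for all $\gamma$. If the KL divergence between a policy's history laws at $q_+$ and $q_-$ is at most $1/2$, then $R_{q_+}^\pi(T)+R_{q_-}^\pi(T)\ge sT/2$.*

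*Proof.* By Pinsker's inequality, the minimum of the two laws has mass at least $1/2$. Integrate the sum of the gaps against this measure. □

By the chain rule, the history divergence equals $\sum_\gamma\mathbb E_{q_+}[N_\gamma]\,d_\gamma(q_+,q_-)^2/(2\tau^2)$, where $N_\gamma$ counts plays of $\gamma$.

### A.3 Proof of Theorem 2

**From 1 to 2.** Let $Q$ be an observational class and $p$ a point in its relative interior. Every sufficiently small direction $v$ parallel to $Q$ satisfies $p\pm v\in Q$ and $v\in\mathcal N_\Gamma(p)$. It is not a crossing, so all members of $\Gamma^\star(p)$ have the same affine value function on $Q$. Nearby optimal sets are contained in $\Gamma^\star(p)$ by continuity, and within $Q$ they therefore equal it. The optimal set is thus locally constant on the relative interior of $Q$, which is connected. Its members are optimal on all of $Q$ by continuity.

**From 2 to 3.** Fix $\varepsilon>0$. We claim that for some $\delta>0$, every $p$ has an experiment $\gamma(p)$ with $\Delta_q(\gamma(p))\le\varepsilon$ whenever $\max_\gamma d_\gamma(p,q)\le\delta$. Otherwise there are $p^n$ and, for each $\gamma$, populations $q_\gamma^n$ with $\Delta_{q_\gamma^n}(\gamma)>\varepsilon$ and $\max_\eta d_\eta(p^n,q^n_\gamma)\to0$. A convergent subsequence yields equivalent populations with no common optimum, a contradiction.

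Play each experiment $\lceil\sqrt T\rceil$ times and then commit to $\gamma(\widehat p)$. Lemma 1 gives $\limsup_T\mathfrak R(T)/T\le\varepsilon$.

**From 3 to 4.** An equivalent pair with disjoint optimal sets has zero history divergence and satisfies Lemma 2 with a fixed $s>0$. This is the two-point case of Anonymous (2026, Theorem 1). It also proves the last claim of the theorem.

**From 4 to 1.** Let $(p,v)$ be a crossing invisible to $\Gamma$. For small $\varepsilon$, the populations $p\pm\varepsilon v$ are equivalent, and their optimal sets lie in $\Gamma^\star(p)$. By (3), these sets consist of the maximizers and the minimizers, respectively, of $b_\gamma(p)v$ over $\Gamma^\star(p)$. These numbers are not all equal, so the sets are disjoint. □

## B PROOF OF THEOREM 3

Case (a) follows from Theorem 2 and bounded gaps. We prove the remaining lower bounds and then construct the policy.

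### B.1 Lower bounds

In case (b), let $(p,v)$ be a crossing invisible to $S=\Gamma^\star(p)$, and put $q_\pm=p\pm\varepsilon v$. Experiments in $S$ have identical feedback at $q_\pm$. By (3), each has summed gap at least
$$\varepsilon\Big(\max_{\gamma\in S}b_\gamma(p)v-\min_{\gamma\in S}b_\gamma(p)v\Big)\ge c\varepsilon.$$
For small $\varepsilon$, every other experiment has gap at least $c$ at both populations and divergence at most $C\varepsilon^2$. If the history divergence exceeds $1/2$, these experiments are played at least $c\varepsilon^{-2}$ times in expectation under $q_+$. Otherwise Lemma 2 applies. Hence $\mathfrak R(T)\ge c\min\{\varepsilon^{-2},T\varepsilon\}$, and we take $\varepsilon=T^{-1/3}$.

In case (c), choose $v$ along which two optimal experiments at $p$ have derivatives differing by $s>0$, and again put $q_\pm=p\pm\varepsilon v$. Write $V^\star$ for the optimal value at $p$. The optimal values at $q_\pm$ sum to at least $2V^\star+s\varepsilon+o(\varepsilon)$. By differentiability, the two values of any fixed experiment sum to at most $2V^\star+o(\varepsilon)$. The history divergence is at most $CT\varepsilon^2$. Lemma 2 with $\varepsilon=c/\sqrt T$ gives $\mathfrak R(T)=\Omega(\sqrt T)$.

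For smooth values, Sard's theorem shows that, for almost every cost vector, zero is a regular value of each difference $V_p(\gamma)-V_p(\eta)$ on $\mathcal P^\circ$, $\gamma\ne\eta$. Any interior tie then has distinct gradients. If there is no interior tie, one experiment is optimal on the connected set $\mathcal P^\circ$, hence on $\mathcal P$, and $\mathfrak R(T)=0$. This gives the final assertion once the upper bounds are proved.

### B.2 Gaps on convex sets

For $Q\subseteq\mathcal P$, let $S(Q)=\bigcup_{x\in Q\cap\mathcal P^\circ}\Gamma^\star(x)$. Put $E(Q)=\Gamma$ in case (b) and $E(Q)=S(Q)$ in case (c).

**Lemma 3 (Control of active gaps).** *If $Q$ is convex and $q\in Q$, then every $\gamma\in S(Q)$ satisfies*
$$\Delta_q(\gamma)\le C\sup_{x\in Q}\max_{\eta\in E(Q)}d_\eta(x,q).$$

*Proof.* Let $\gamma',\gamma''\in\Gamma^\star(x)$ with $x\in Q\cap\mathcal P^\circ$. Put $S=\Gamma$ in case (b) and $S=\Gamma^\star(x)$ in case (c), so that $S\subseteq E(Q)$. Every direction at $x$ is feasible after scaling. The hypothesis of either case therefore says that $b_{\gamma'}(x)-b_{\gamma''}(x)$ vanishes on $\mathcal N_S(x)$.

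The stacked map $(A_\eta(x))_{\eta\in S}$ is continuous and has constant rank on the compact set $\mathcal P$. Its positive singular values are consequently bounded away from zero. Since the $b_\gamma$ are bounded,
$$|(b_{\gamma'}(x)-b_{\gamma''}(x))v|\le C\max_{\eta\in S}\|A_\eta(x)v\|_\eta\qquad\text{for all }v\in\mathcal T.$$
Take $v=q-x$ and apply (2) and (3). The two values agree at $x$, so
$$|V_q(\gamma')-V_q(\gamma'')|\le C\max_{\eta\in E(Q)}d_\eta(x,q).\tag{B.1}$$

Now let $\gamma$ be optimal at $x_0\in Q\cap\mathcal P^\circ$, where we may assume $x_0\ne q$. The half-open segment $[x_0,q)$ lies in $Q\cap\mathcal P^\circ$. The optimality regions form a finite cover of this connected set by relatively closed sets, so the nonempty ones have a connected intersection graph. One of them accumulates at $q$, and its experiment is optimal at $q$. Join $\gamma$ to it by a path of fewer than $|\Gamma|$ edges and sum (B.1). □

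### B.3 The policy and its regret

The confidence schedule follows the phased elimination of Auer & Ortner (2010). Set $\alpha=3$ in case (b) and $\alpha=2$ in case (c). Let $\varepsilon_i=2^{-i}$, and let $I$ be the largest integer with $T\varepsilon_I^\alpha\ge1$. For $0\le i\le I$, put
$$n_i=\big\lceil C_1\varepsilon_i^{-2}\log(eT\varepsilon_i^\alpha)\big\rceil.$$
Choose $C_1$ so that Lemma 1 gives accuracy $\varepsilon_i$ with failure probability at most $1/(T\varepsilon_i^\alpha)$.

Start from $Q_0=\mathcal P$. In phase $i$, proceed as follows until the horizon ends.

1. If $S(Q_i)$ is a singleton or $i=I+1$, commit to a member of $S(Q_i)$.
2. Otherwise play each experiment in $E(Q_i)$ exactly $n_i$ times, and compute $\widehat p_i$ from these observations.
3. Set
$$Q_{i+1}=\big\{x\in Q_i:\|A_\gamma(\widehat p_i)(x-\widehat p_i)\|_\gamma<2(1+\chi)\varepsilon_i\ \ \forall\gamma\in E(Q_i)\big\}.$$
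If this set is empty, keep $Q_{i+1}=Q_i$.

Each $Q_i$ is nonempty, convex, and relatively open in $\mathcal P$. The sets $S(Q_i)$ are therefore nonempty and decreasing.

**Successful phases.** Let $q$ be the true population. Call phase $i$ successful if $d_\gamma(\widehat p_i,q)\le\varepsilon_i$ for all $\gamma\in E(Q_i)$. If phases $0,\dots,i$ succeed, then (2) gives $q\in Q_{i+1}$. It also gives $d_\gamma(x,q)\le C\varepsilon_i$ for all $x\in Q_{i+1}$ and $\gamma\in E(Q_i)\supseteq E(Q_{i+1})$. By Lemma 3, success of all phases before $i$ implies
$$\Delta_q(\gamma)\le C_2\varepsilon_i\qquad\text{for all }\gamma\in S(Q_i).\tag{B.2}$$
For $i=0$ this holds because gaps are bounded. On the same event, $S(Q_i)$ contains an optimum at $q$, since $q$ is a limit of points of $Q_i\cap\mathcal P^\circ$. Commitment to a singleton then costs nothing.

If no earlier phase has failed, sampling in phase $i$ costs at most $Cn_i$ in case (b) and $Cn_i\varepsilon_i$ in case (c). Both are at most $C\varepsilon_i^{1-\alpha}\log(eT\varepsilon_i^\alpha)$.

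**The first failure.** Suppose phase $i$ is the first to fail. In case (c), all later plays lie in $S(Q_i)$ and cost at most $C_2T\varepsilon_i$ in total. In case (b), the same bound holds for the commitment, and further sampling costs at most $C\sum_{j\le I}n_j\le CT^{2/3}\le CT\varepsilon_i$. Multiplying by the failure probability gives an expected cost of at most $C\varepsilon_i^{1-\alpha}$.

**Summation.** Without any failure, commitment in phase $I+1$ costs at most $C_2T\varepsilon_{I+1}$. Therefore
$$R_q^\pi(T)\le C\sum_{i=0}^I\varepsilon_i^{1-\alpha}\log(eT\varepsilon_i^\alpha)+C_2T\varepsilon_{I+1}\le CT^{1-1/\alpha}.$$
The last step holds because the term with $i=I-j$ is at most $C(1+j)2^{-j}T^{1-1/\alpha}$.

For the pointwise bounds, suppose $C_2\varepsilon_i<\underline\Delta_q$ and no earlier phase has failed. Then (B.2) gives $S(Q_i)\subseteq\Gamma^\star(q)$. In case (c), no later play has regret. In case (b) with a unique optimum, the policy commits to it. Only terms with $C_2\varepsilon_i\ge\underline\Delta_q$ remain. Since $T\varepsilon_{I+1}\le\varepsilon_{I+1}^{1-\alpha}$, they sum to at most $C\underline\Delta_q^{1-\alpha}\log T$. □

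## C PROOFS FOR LOGIT GAMES

We consider only signals $P$ with all probabilities positive, which form a convex set of full measure. Write
$$z_B(m)=\mathbb E[\theta(\omega)-\kappa\nabla\Phi_0(L)\mid M_B=m]\in\mathcal E,\qquad h_u=\sum_ku_k\sigma_k.$$
Let $\bar\theta=\mathbb E\,\theta(\omega)$. By affine spanning, there is a linear map $\zeta$ from $\mathcal E$ to signed measures of zero mass on states such that $\sum_\omega\zeta(x)(\omega)\theta(\omega)=x$ in $\mathcal E$.

**Lemma 4 (Regularity).** *The equilibrium is real analytic in $(P,p,\kappa)$. For $u\ne0$, the function $h_u$ is nonconstant on every nonempty open subset of $\mathcal E$.*

*Proof.* Write (1) as $L-F(L)=0$. The derivative in $L$ is $\mathrm{Id}+\kappa\Sigma\nabla^2\Phi_0$, where $\Sigma=\sum_{g,k}w_gp_{gk}\mathsf E_g(D\sigma_k)\mathsf E_g$ and $\mathsf E_g$ is conditional expectation given $M_g$. Both $\Sigma$ and $\nabla^2\Phi_0$ are self-adjoint and positive semidefinite on the space of loads. Their product has nonnegative eigenvalues, so the derivative is invertible. The analytic implicit function theorem and uniqueness give the first claim.

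In the coordinates $t_j=e^{z_j/\lambda}$, the first component of $\sigma_k$ is $\eta_{k1}t_1/\langle\eta_k,t\rangle$, where $\eta_{kj}=e^{-D_{kj}/\lambda}>0$. The denominators are pairwise nonproportional, and none is proportional to $t_1$. If $u_k\ne0$, the first component of $h_u$ is therefore a rational function with a pole along $\langle\eta_k,t\rangle=0$. It cannot be constant on an open set. □

### C.1 Proof of Theorem 4

Write $\Pi=\Pi_\gamma$, $n=J-1$, and $u_B=\sum_{g\in B}w_gv_g$. Then
$$A_\gamma(p)v=\sum_{B\in\Pi}h_{u_B}(z_B(M_B)).$$
This vanishes if every $u_B$ is zero. Call a signal *exceptional* if, for some $p$, $\kappa$, and $v$, it vanishes although some $u_B\ne0$. The exceptional set is a projection of a $\sigma$-compact set, so it is measurable. We show that it is null.

**Step 1: exceptional payoffs.** Every message profile has positive probability. Varying only $M_B$ shows that, for an exceptional signal,
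$$h_u(z_B(1))=\dots=h_u(z_B(\ell))\tag{C.1}$$
for some audience $B$ and some unit vector $u$ with zero sum. In the coordinates $t$ of Lemma 4, normalized by $t_J=1$, this condition is semialgebraic.

We use three standard facts about semialgebraic sets (Bochnak et al., 1998). Projection does not increase dimension. The dimension is at most that of a projection plus the largest fiber dimension. Each set is a finite union of smooth manifolds of at most its dimension.

The pair $(u,z_B(1))$ has $K-2+n$ degrees of freedom. By Lemma 4, each remaining $z_B(m)$ lies in a set of dimension at most $n-1$. Hence the arrays $z\in\mathcal E^{\Pi\times[\ell]}$ satisfying (C.1) for some $B$ and $u$ have dimension at most $|\Pi|\ell n-(\ell-K+1)$.

**Step 2: exceptional posterior means.** Fix the marginal law $\mu$ of the message profile. The posterior means $y_B(m)=\mathbb E[\theta(\omega)\mid M_B=m]$ satisfy
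$$y_B(m)=z_B(m)+\kappa\,\mathbb E_\mu\Big[\nabla\Phi_0\Big(\sum_{B'}\sum_{g\in B'}\sum_kw_gp_{gk}\sigma_k(z_{B'}(M_{B'}))\Big)\,\Big|\,M_B=m\Big].$$
The right side is a smooth function of $(z,p,\kappa)$ and involves the signal only through $\mu$. The arrays $y$ of exceptional signals with this marginal therefore have Hausdorff dimension at most
$$|\Pi|\ell n-(\ell-K+1)+G(K-1)+1<|\Pi|\ell n-|\Pi|n,$$
where we used the richness condition and $|\Pi|\le G$. The right side is the dimension of the affine space
$$\mathcal Y=\Big\{y:\sum_m\mu_B(m)y_B(m)=\bar\theta\ \ \forall B\Big\},$$
which contains all arrays of posterior means. The exceptional arrays are thus null in $\mathcal Y$.

**Step 3: return to signals.** On the affine space of signed joint laws with marginals $\nu$ and $\mu$, the map $P\mapsto y$ is affine. It is onto $\mathcal Y$, because
$$P(\omega,M)=\nu(\omega)\mu(M)+\ell^{1-|\Pi|}\sum_B\mu_B(M_B)\,\zeta\big(y_B(M_B)-\bar\theta\big)(\omega)$$
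has the required marginals and conditional means. Preimages of null sets under surjective affine maps are null. Fubini's theorem over $\mu$ proves the formula for the kernel. The remaining claims follow from Corollary 1 and the fact that this kernel does not depend on $p$. □

### C.2 Proof of Theorem 5

**Upper bounds.** Assume that every signal satisfies Theorem 4. Then the library has constant rank, and $v\in\mathcal N_S(p)$ exactly when $(w_gv_{gk})_g\in W_S^\perp$ for every $k$.

Suppose $S$ separates tiers and $v\in\mathcal N_S(p)$. Then $\sum_{g\in B\cap H}w_gv_{gk}=0$ for every audience $B$ of an experiment $\gamma\in S$ and every tier $H$. Responses under $\gamma$ and rewards are constant across the classes of $B\cap H$. Hence $b_\gamma(p)v=0$ for all $\gamma\in S$.

Taking $S=\Gamma$ excludes case (a) of Theorem 3. If every pair separates tiers, take $S$ to be the two experiments in the definition of a crossing. No crossing $(p,v)$ can then be invisible to $\Gamma^\star(p)$, which gives case (c).

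**Lower bounds.** Suppose $S$ does not separate tiers, where $S$ is $\Gamma$ or a pair. Choose $\gamma\in S$, $B_0\in\Pi_\gamma$, a tier $H$, and $x\in W_S^\perp$ with $\langle x,\mathbf 1_{B_0\cap H}\rangle\ne0$. Choose another $\eta\in S$ and a population $p\in\mathcal P^\circ$. Define $v_{g1}=x_g/w_g=-v_{g2}$, with all other entries zero, and scale $x$ so that $p\pm v\in\mathcal P$. Then $v\in\mathcal N_S(q)$ for every $q$.

Put $h=\sigma_1-\sigma_2$. If tier $H$ has reward $r(\omega)$ and the other tiers have zero reward, then
$$b_\gamma(p)v=\mathbb E\langle r(\omega),F_\gamma(\omega)\rangle,\qquad F_\gamma(\omega)=\sum_{B\in\Pi_\gamma}\langle x,\mathbf 1_{B\cap H}\rangle\,\mathbb E[h(z_B(M_B))\mid\omega].$$
Define $F_\eta$ in the same way. We show below that the analytic map from the signal of $\gamma$ to $F_\gamma$ is nonconstant. Its level sets are then null, so $F_\gamma\ne F_\eta$ for almost every pair of signals. In that case $(b_\gamma(p)-b_\eta(p))v$ is a nonzero linear function of the tier rewards, and it is nonzero for almost all of them.

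Choose costs so that $\Gamma^\star(p)=\{\gamma,\eta\}$. Then $(p,v)$ is a crossing invisible to $S$. Along $p+tv$, the difference of the two values is affine with nonzero slope. All nearby cost vectors therefore have such a crossing at a nearby point of this line. Theorem 3 gives linear regret when $S=\Gamma$. It gives $\Theta(T^{2/3})$ when $S$ is a pair and $\Gamma$ separates tiers.

**Nonconstancy.** When messages are uniform and independent of each other and of the state, every $z_B(m)$ equals a common point $z^\circ$. Then $F_\gamma(\omega)$ does not depend on $\omega$. It suffices to construct a positive signal for which it does.

Let $X(z)$ be the load of audience $B_0$ at payoff $z$, and let $Y(z)$ be the load of all other classes at payoff $z$. With $\bar z=z'/\ell+(1-1/\ell)z''$, consider the equation in $\mathcal E$
$$\bar z+\kappa\nabla\Phi_0\Big(\tfrac1\ell X(z')+\big(1-\tfrac1\ell\big)X(z'')+Y(\bar z)\Big)=\bar\theta.\tag{C.2}$$
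It holds at $z'=z''=z^\circ$. Its partial derivatives there are $\Lambda/\ell$ and $(1-1/\ell)\Lambda$, where $\Lambda=\mathrm{Id}+\kappa\nabla^2\Phi_0\,D(X+Y)(z^\circ)$. This map is invertible on $\mathcal E$, as in Lemma 4.

Locally, (C.2) thus has a solution $z''=f(z')$ with $f(z^\circ)=z^\circ$ and $Df(z^\circ)=-\mathrm{Id}/(\ell-1)$. Since $\ell\ge3$, the map $f$ is a local contraction. If $h\circ f=h$ near $z^\circ$, iteration would make $h$ locally constant, contrary to Lemma 4. We can therefore choose $z'$ arbitrarily close to $z^\circ$ with $h(z')\ne h(z'')$.

Put $z(1)=z'$, $z(m)=z''$ for $m\ge2$, and $y(m)=z(m)+\kappa\nabla\Phi_0(X(z(m))+Y(\bar z))$. Because $\nabla\Phi_0$ is affine, (C.2) says that the $y(m)$ average to $\bar\theta$. Hence
$$P(\omega,M)=\ell^{-|\Pi_\gamma|}\big[\nu(\omega)+\zeta(y(M_{B_0})-\bar\theta)(\omega)\big]$$
is a positive signal when $z'$ is close to $z^\circ$. By construction and uniqueness, its equilibrium gives payoffs $z(m)$ to $B_0$ and $\bar z$ to every other audience.

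We have $y(1)\ne\bar\theta$, since otherwise the signal would be uninformative and $z'=z''$. Thus $\mathbb P(M_{B_0}=1\mid\omega)$ depends on $\omega$. So does
$$F_\gamma(\omega)=\langle x,\mathbf 1_{B_0\cap H}\rangle\,\mathbb P(M_{B_0}=1\mid\omega)\,\big(h(z')-h(z'')\big)+\text{constant}.\qquad\square$$

### C.3 Proof of Corollary 2

For a public library, $W_\Gamma$ is spanned by $\mathbf 1$, so it contains no indicator of a proper tier.

For a fully private library, Theorem 4 makes every $A_\gamma(p)$ injective. Compactness and (2) give $\|p-q\|\le Cd_\gamma(p,q)$ for every $\gamma$. Use blocks of lengths $1,2,4,\dots$, with an arbitrary first play. In each later block, play an experiment optimal at the estimate that Lemma 1 computes from the previous block.

Values are Lipschitz. After a block of length $2^i$, an experiment with gap $\Delta>0$ is therefore selected with probability at most $Ce^{-2^i\Delta^2/C}$. Its total expected cost is at most
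$$\Delta+C\Delta\sum_{i\ge0}2^{i+1}e^{-2^i\Delta^2/C}\le C/\Delta.$$
Summing over the library proves the bound. □

## D PROOF OF PROPOSITION 1

Choose the real number $j>1$ with $\rho=2j/(2j+1)$.

**The game.** Two equal-mass classes have high-type fractions $x$ and $y$. The state is uniform on $\{-1,1\}$. Take $\theta_k(\omega)=24\omega$, $\Phi(L)=L^2/2$, and $\mathcal A=[-50,50]$. Define
$$f(z)=0\ \text{ for }z\le1,\qquad f(z)=\tfrac12|z-12|\ \text{ on }[11,13],\qquad f(z)=\tfrac1{2j}|z-16|^j\ \text{ on }[15,17].$$
Interpolate linearly between these intervals and keep $f$ constant beyond $17$. Then $f$ is $\tfrac12$-Lipschitz.

The low and high types respond with $z-1$ and $z+1+f(z)$, clipped to $\mathcal A$. Before clipping, both maps have slopes in $[1/2,3/2]$. Taking $\psi_k$ to be an antiderivative of the inverse map realizes them with $\lambda=2/3$.

The library is $\{N,F,P_1\}$, where $F$ reveals the state to both classes and $P_1$ only to class 1. Set $r_1=2\omega$, $r_2=-2\omega$, $U=0$, $c_N=c_F=0$, and $c_{P_1}=100$.

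**Equilibria.** Put $s=x+y-1$ and $u=x-y$. Substitution in (1) verifies the following solutions, all with actions in $[-20,20]$.

Under $N$, the load is $s/2$ and the value is zero.

Under $F$, receivers face payoff $-12-s/2$ in state $-1$ and $12+e$ in state $+1$, where $2e+(1+s)|e|/4=-s$. Feedback depends only on $s$, and
$$V_p(F)=u|e|/4,\qquad |s|/3\le|e|\le|s|.$$

Under $P_1$, class 1 faces payoff $16+e'$ in state $+1$. With $\xi=xf(16+e')$,
$$L_+=8+\frac s2+\frac{7\xi}{24},\qquad L_-=-8+\frac s2-\frac{\xi}{24},\qquad e'=8-L_+.\tag{D.1}$$
Since $0\le\xi\le|e'|/2$, we again have $|s|/3\le|e'|\le|s|$. The gap of $P_1$ lies between two positive constants.

**Lower bound.** Take two populations with the same $s\in(0,1/2]$ and with $u=\pm1/2$. Every experiment has summed gap at least $cs$. Only $P_1$ distinguishes the pair. Because $\xi\le s^j$, its divergence is at most $Cs^{2j}$ by (D.1). The argument of Appendix B.1 gives $\mathfrak R(T)\ge c\min\{Ts,s^{-2j}\}$. Taking $s=\tfrac12T^{-1/(2j+1)}$ yields $cT^\rho$.

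**Upper bound.** Let hats denote quantities at an estimate $\widehat p$, and put $d=d_{P_1}(\widehat p,p)$. By (D.1), the quantities $s$, $\xi$, and $e'$ are affine functions of the two loads, so each is estimated within $Cd$. Therefore
$$|x-\widehat x|\,f(16+e')\le|\xi-\widehat\xi|+|f(16+e')-f(16+\widehat e')|\le Cd.$$
Since $f(16+e')\ge c|s|^j$ and $u=2x-1-s$, this gives $|s|^j|u-\widehat u|\le Cd$.

Choose $F$ if $\widehat u\ge0$ and $N$ otherwise. As $|u-\widehat u|\le2$, the resulting gap is at most $|s|\,|u-\widehat u|/4\le Cd^{1/j}$. By Lemma 1, playing $P_1$ for $n$ rounds and then committing has regret at most $Cn+CTn^{-1/(2j)}$. Taking $n=\lceil T^\rho\rceil$ gives $\mathfrak R(T)=O(T^\rho)$. □
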